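\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The Price of One Dimension in Weakly-Hard Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Sharp Converse for Convergence Rate Abstractions of Linear Loops, and the Complexity of Exact Analysis}
\maketitle

\paragraph{Abstract}
A convergence rate abstraction replaces a control loop by one scalar that grows or decays according to the execution mode. This gives a stability test for $(m,K)$-weak execution whose cost does not depend on the window length $K$. We bound what the best such test loses for linear loops. First, in every state dimension, it certifies each loop that remains stable under time-varying perturbations of relative size about $2\ln K/K$, and this order is optimal. Second, if the mode matrices are irreducible and their joint spectral radius exceeds one, it finds the tolerable number of deadline misses of the unperturbed loop up to a constant independent of $K$. Third, the remaining gap is intractable: there is a fixed loop for which the test is never off by more than two misses, while deciding stability, with $m$ and $K$ given in binary, is EXPSPACE-complete.

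\section{Motivation}

Under $(m,K)$-weak execution, a scheduler completes at least $m$ of any $K$ consecutive jobs of a controller \cite{HR95}. There are two common ways to check whether the loop tolerates this. Exact methods combine the dynamics with an automaton that remembers recent deadline misses, and this automaton can be exponentially large in $K$. The \emph{convergence rate abstractions} of Gaukler, Rheinfels, Ulbrich and Roppenecker \cite{GRUR19} keep a single bound on the state, which is multiplied by $\rho_0$ after a completed job and by $\rho_1\ge\rho_0$ after a miss. The loop is then stable if
\begin{equation}\label{eq:criterion}
\rho_0^{\,m}\rho_1^{\,K-m}<1 .
\end{equation}
That report leaves open under which conditions a stable loop has an abstraction satisfying \eqref{eq:criterion}, and how significant the conservatism is. We answer both questions for linear loops.

\subsection{Problem Illustration}

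Criterion \eqref{eq:criterion} depends only on the ratio $m/K$, whereas stability does not. The loop
\begin{equation}\label{eq:example}
A_0=\begin{bmatrix}1/2&0&1/2\\0&0&0\\0&0&0\end{bmatrix},\qquad
A_1=\begin{bmatrix}1/2&0&0\\1000&0&0\\0&1&0\end{bmatrix}
\end{equation}
from \cite{GRUR19} is stable for $(1,2)$ and unstable for $(2,4)$. It thus tolerates a miss ratio of $1/2$ at $K=2$, although abstractions certify only ratios up to about $0.167$.

The loss looks much smaller if one counts misses. For this loop, \eqref{eq:criterion} is off by at most one miss per window, whatever the window length (Remark~\ref{rem:example}). One might suspect a peculiarity of the example, since a long window admits exponentially many orders of noncommuting factors and the abstraction ignores their order. We show that a bounded loss is the general behavior.

\subsection{Solution Statement}

Let $L$ be the largest norm of a mode matrix and $\tilde\rho$ the best convergence rate that an abstraction can certify. Let $\lambda_\eps$ be the true worst-case rate under disturbances $|w_k|\le\eps|x_k|$. Our results for linear loops are as follows.

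\begin{enumerate}
\item \textbf{Converse inequality.} For all $m$, $K$ and $0<\eps\le L$,
\[
\lambda_0\;\le\;\tilde\rho\;\le\;(L/\eps)^{2/K}\,\lambda_\eps .
\]
No constant depends on the dimension, and the exponent $2$ is optimal. If the best abstraction has $\tilde\rho>1$, then a perturbation of size $L\tilde\rho^{-K/2}$ already destroys exponential stability. Theorem~\ref{thm:converse} covers any finite number of execution modes.

\item \textbf{Bounded loss.} Suppose that the joint spectral radius exceeds one. The best abstraction certifies exactly the miss counts below $\theta^*K$, for a threshold $\theta^*$ that depends only on the loop. If the loop is irreducible, it is unstable beyond $\theta^*K+C$, where $C$ does not depend on $K$. If a fixed robustness margin is required, irreducibility is not needed (Theorem~\ref{thm:misses}).

\item \textbf{Intractable remainder.} For one fixed loop, the abstraction is off by at most two misses, but exact analysis is EXPSPACE-complete for binary $K$. If the loop is part of the input, exact analysis is PSPACE-hard even for unary $K$ (Theorem~\ref{thm:hard}).
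\end{enumerate}

\section{Notation}

\begin{itemize}
\item $|x|$ is the Euclidean norm and $\|A\|$ the spectral norm.
\item A \emph{word} $u=\sigma_0\dots\sigma_{k-1}$ is a finite sequence of modes. We set $A_u:=A_{\sigma_{k-1}}\cdots A_{\sigma_0}$, which is $I$ for the empty word.
\item The \emph{count vector} $\nu(u)$ lists how often each mode occurs in $u$.
\item $\hat\rho:=\lim_{k\to\infty}\max\{\|A_u\|^{1/k}: u\text{ has length }k\}$ is the joint spectral radius \cite{Jun09}.
\item A loop is \emph{irreducible} if its mode matrices have no common invariant subspace other than $\{0\}$ and $\R^n$.
\end{itemize}

\section{Problem Statement for Weak Execution}

\subsection{Problem Setting}

\paragraph{Given} The closed loop is
\begin{equation}\label{eq:loop}
x_{k+1}=A_{\sigma_k}x_k+w_k,\qquad x_k\in\R^n,\quad\sigma_k\in\Sigma,
\end{equation}
with $q:=|\Sigma|<\infty$ modes and $L:=\max_\sigma\|A_\sigma\|>0$.

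\begin{definition}[Window Contract]
A contract consists of a length $K$ and integers $0\le l_\sigma\le h_\sigma$. Its set of allowed count vectors,
\[
\C:=\Big\{\nu\in\mathbb Z^\Sigma:\ \textstyle\sum_\sigma\nu_\sigma=K,\ \ l_\sigma\le\nu_\sigma\le h_\sigma\Big\},
\]
is assumed nonempty. An execution $(\sigma_k)$ is \emph{admissible} if any $K$ consecutive modes have their count vector in $\C$. For $(m,K)$-weak execution, $\Sigma=\{0,1\}$ and the only restriction is $\nu_1\le\bar m:=K-m$. Mode $1$ is then called a \emph{miss}.
\end{definition}

\begin{definition}[True Rate]
For $\eps\ge0$, let $\lambda_\eps$ be the infimum of all $r>0$ for which there is an $\alpha$ such that $|x_k|\le\alpha r^k|x_0|$ along every trajectory with admissible execution and $|w_k|\le\eps|x_k|$. The loop is \emph{stable} if $\lambda_0<1$, and \emph{stable with margin $\eps$} if $\lambda_\eps<1$.
\end{definition}

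These disturbances correspond to unstructured, time-varying errors of norm at most $\eps$ in the mode matrices.

\begin{definition}[Abstraction Rate]
Rates $\rho_\sigma>0$ are \emph{valid} if there is an $\alpha$ with
\begin{equation}\label{eq:valid}
\|A_u\|\le\alpha\prod_\sigma\rho_\sigma^{\nu_\sigma(u)}\qquad\text{for all words }u .
\end{equation}
The best certified rate is
\[
\tilde\rho:=\inf_{\text{valid rates}}\ \max_{\nu\in\C}\ \prod_\sigma\rho_\sigma^{\nu_\sigma/K}.
\]
\end{definition}

By superposition, \eqref{eq:valid} is equivalent to the guarantee $|x_k|\le v_k$, for all executions and disturbances, of the linear abstraction of \cite{GRUR19}:
\begin{equation}\label{eq:abstraction}
v_{k+1}=\rho_{\sigma_k}v_k+\alpha|w_k|,\qquad v_0=\alpha|x_0| .
\end{equation}
Validity refers to all words, so that the abstraction describes the loop independently of the contract. Valid rates always come from a norm, namely $\sup_u|A_ux|\prod_\sigma\rho_\sigma^{-\nu_\sigma(u)}$, but this norm need not be ellipsoidal.

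\subsection{Goal}

Cutting an admissible execution into blocks of length $K$ shows that $\lambda_0\le\tilde\rho$. We seek bounds in the opposite direction at a given finite $K$, and the computational cost of closing the gap that remains.

\section{Related Work and Contribution}

Criteria of the form \eqref{eq:criterion} appear in \cite{HBH99} for constraints on event rates and in \cite{Hor16} for $(m,K)$-firm losses. A scalar bound for nonlinear weakly-hard loops is used in \cite{HLZ19}. The abstractions of \cite{GRUR19} unify such arguments, and \cite{RGU23} develops state abstractions for run-time monitoring. These criteria are sufficient conditions.

Exact analysis is based on the constrained joint spectral radius \cite{PEDJ16}, which is applied to weakly-hard constraints in \cite{VPW21}. Our window contracts are the sliding-block constraints of Kozyakin \cite{Koz14}, who proves a Berger--Wang formula for them. The converse Lyapunov results of this theory use a norm for each state of the constraint automaton.

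The closest converse for averaging criteria that we know is due to Della Rossa and Tanwani \cite{DT24}. For average dwell time, they characterize a trajectory bound that is assumed for all switching signals, which is the analogue of \eqref{eq:valid}. We assume robust stability under a single contract and derive such a bound.

Growth rates at a prescribed asymptotic ratio of two matrices, and their relation to weighted joint spectral radii, are studied in \cite{MS13,BS21}. Lemma~\ref{lem:dual} is an elementary form of that convex duality. Joining products of irreducible matrices by short words is also a known device \cite{Fen09}. In robust control, Shamma \cite{Sha94} proved a result of similar character: scaled small-gain conditions become necessary under time-varying uncertainty. Our new step is the passage from asymptotic ratios to one finite window. It rests on Alon's necklace splitting theorem \cite{Alo87}, whose number of cuts gives the optimal exponent for two modes.

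The joint spectral radius is NP-hard to approximate when the matrices are the input \cite{TB97}. Sliding-window bounds on rewards in finite graphs and games are studied in \cite{BFKN16}. Our hardness result isolates the role of the window, because it holds for fixed matrices whose rate is either zero or at least two. Encoding computations in tilings is classical \cite{vEB97}, and Jeandel and Vanier \cite{JV15} use the period of a tiling as the input of a computation. We add a simulation of such tilings by a single upper bound on the misses in a window.

\section{Converse for General Weak Execution}

The proof has three steps. We obtain long words that grow at rate $\tilde\rho$ and satisfy the contract on average. We then cut out a few pieces that together fill one window. Finally, we use the disturbance to join the pieces.

\subsection{Growth on Average}

\begin{lemma}\label{lem:dual}
Let $\tilde\rho>0$, $M\in\N$ and $P:=\conv(\C)/K$. There is a rational probability distribution on the words $u$ of length $M$ with $A_u\ne0$ such that
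\[
\mathbb E\,\nu(u)/M\in P\qquad\text{and}\qquad\mathbb E\ln\|A_u\|\ge M\ln\tilde\rho .
\]
\end{lemma}

\begin{proof}
Let $Q$ be the convex hull of the points $(\nu(u),\ln\|A_u\|)/M$ over these words. It is nonempty, since otherwise all rates would be valid and $\tilde\rho=0$.

Suppose that $Q$ is disjoint from $P\times[\ln\tilde\rho,\infty)$. Strict separation gives $s\ge0$ and $t\in\R^\Sigma$ with
\[
c:=\max_{(p,y)\in Q}\,(sy-t^\top p)\;<\;s\ln\tilde\rho-\max_{p\in P}t^\top p .
\]
Both sides are continuous in $s$, so we may take $s>0$ and then normalize to $s=1$. The rates $\rho_\sigma:=e^{c+t_\sigma}$ satisfy \eqref{eq:valid} with $\alpha=1$ for words of length $M$. By submultiplicativity they are valid. They certify the rate $\exp(c+\max_{p\in P}t^\top p)<\tilde\rho$, a contradiction.

Hence a distribution with both properties exists. The first property defines a rational polytope of distributions, so $\mathbb E\ln\|A_u\|$ is maximized at a rational one.
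\end{proof}

\subsection{Cutting Out One Window}

\begin{theorem}[Alon \cite{Alo87}]\label{thm:alon}
Let $d$ finite nonatomic measures on an interval and $c\in\N$ be given. The interval can be cut in at most $d(c-1)$ places, and the parts distributed into $c$ shares, such that each share receives exactly the fraction $1/c$ of every measure.
\end{theorem}

\begin{lemma}\label{lem:cut}
Let $\tilde\rho>0$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1]$ there are nonempty words $u_1,\dots,u_N$ with $\nu(u_1\dots u_N)\in\C$ and
\[
\eta^N\prod_i\|A_{u_i}\|\ge\eta^q\tilde\rho^{\,K}.
\]
\item[(b)] If $L\ge1$, there are words $u_1,\dots,u_{q+1}$, possibly empty, of total length at least $K-2(q+1)$, which together contain each mode $\sigma$ at most $h_\sigma$ times and satisfy
\[
\prod_i\|A_{u_i}\|\ge L^{-2(q+1)}\tilde\rho^{\,K}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write down a list of words with the frequencies from Lemma~\ref{lem:dual}, repeated so that its total length is $cK$ for an integer $c$. The list has $cK/M$ words, and its total count vector is $c\bar\nu$ with $\bar\nu\in\conv\C$.

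For each word $u$ in the list, choose a unit vector $x_0$ with $|A_ux_0|=\|A_u\|$ and follow its undisturbed trajectory, which never vanishes. Give the letter applied at time $i$ the \emph{gain} $g:=\ln(|x_{i+1}|/|x_i|)\le\ln L$. The gains of the whole list sum to at least $cK\ln\tilde\rho$. Every block $u'$ of consecutive letters within one word satisfies
\begin{equation}\label{eq:gain}
\ln\|A_{u'}\|\ge\text{sum of the gains in }u'.
\end{equation}
Represent the letters by consecutive unit intervals, and let $\mu_\sigma$ be Lebesgue measure on the letters of mode $\sigma$.

\step{Splitting for (a).} Apply Theorem~\ref{thm:alon} to the $q$ measures $\mu_\sigma$. Each share has length $K$ and contains the amount $\bar\nu_\sigma\in[l_\sigma,h_\sigma]$ of mode $\sigma$.

\step{Rounding.} Some letters may be divided between shares. View the division as a flow. Each letter of mode $\sigma$ supplies one unit and has an arc to the node $(j,\sigma)$ whenever share $j$ owns a positive part of it. The node $(j,\sigma)$ passes between $l_\sigma$ and $h_\sigma$ units to a node $j$ with demand $K$. All bounds are integers and a fractional flow exists, so an integral flow exists. It assigns whole letters, and every share now has its count vector in $\C$.

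Choose in each letter a point, not a cut point, that originally belonged to its new owner. Two consecutive letters have different owners only if a cut separates their points. The owner therefore changes at most $q(c-1)$ times.

\step{Averaging.} Divide the list at all changes of owner and all word boundaries. This produces at most $c(q+K/M)$ pieces. If share $j$ has $N_j$ pieces and total gain $G_j$, then
\[
\frac1c\sum_j\big(G_j+N_j\ln\eta\big)\ge K\ln\tilde\rho+(q+K/M)\ln\eta .
\]
Some share attains this average. By \eqref{eq:gain}, its pieces satisfy (a) with $q+K/M$ in place of $q$. There are only finitely many tuples of nonempty words of total length $K$, so (a) follows as $M\to\infty$.

\step{Splitting for (b).} Take $M=K$ and add the measure with density $1+\ln L-g$. Theorem~\ref{thm:alon} now also equalizes the gains, so each share has gain at least $K\ln\tilde\rho$. After cutting at the word boundaries there are at most $(q+1)(c-1)+c<(q+2)c$ intervals. Some share therefore consists of at most $q+1$ intervals. Delete the incomplete letters at their ends. This removes length at most $2(q+1)$ and gain at most $2(q+1)\ln L$. Now apply \eqref{eq:gain}.
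\end{proof}

\subsection{The Converse Inequality}

\begin{theorem}[Converse for Convergence Rate Abstractions]\label{thm:converse}
For every linear loop with $q$ modes, every window contract and every $\eps\in(0,L]$,
\[
\lambda_0\le\tilde\rho\le(L/\eps)^{q/K}\,\lambda_\eps .
\]
\end{theorem}

\begin{proof}
Only the second inequality remains to be shown, and we may assume $\tilde\rho>0$.

\step{Entering a piece.} Let $x$ be any state, and let the word $u$ consist of a first letter $\sigma$ followed by $u'$. Choose a unit vector $y$ with $|A_{u'}y|=\|A_{u'}\|$. By the triangle inequality, one of the two signs gives
\[
\big|A_{u'}(A_\sigma x\pm\eps|x|y)\big|\ge\eps\|A_{u'}\|\,|x|\ge\frac\eps L\|A_u\|\,|x| .
\]
Thus one allowed disturbance in the first step realizes the gain $\|A_u\|$ up to the factor $\eps/L$, from any state.

\step{Repeating the window.} Take the words of Lemma~\ref{lem:cut}(a) for $\eta=\eps/L$ and repeat $u_1\dots u_N$ periodically. The period is $K$, so all windows have the same count vector and the execution is admissible. Enter every piece as above. Each period then multiplies $|x|$ by at least $\eta^q\tilde\rho^{\,K}$, which gives $\lambda_\eps^K\ge\eta^q\tilde\rho^{\,K}$.
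\end{proof}

A small margin absorbs the factor completely.

\begin{corollary}[Robust Completeness]\label{cor:complete}
Let $K>q$ and
\begin{equation}\label{eq:margin}
\frac\eps L\ge K^{q/(K-q)}-1+\frac1K .
\end{equation}
Then $\lambda_0\le\tilde\rho\le\lambda_\eps$. In particular, every linear loop that is stable with such a margin has a one-dimensional abstraction that proves its stability.
\end{corollary}

\begin{proof}
Put $s:=K^{q/(K-q)}$. Trajectories of the loop $(sA_\sigma)$ with disturbance level $L/K$ are trajectories of \eqref{eq:loop} with level $(s-1)L+L/K\le\eps$. Theorem~\ref{thm:converse} for the scaled loop gives
$\lambda_\eps^K\ge(sK)^{-q}(s\tilde\rho)^K=\tilde\rho^{\,K}$.
\end{proof}

For fixed $q$, the bound \eqref{eq:margin} is asymptotic to $q\ln K/K$. With two modes, a relative margin of $11\,\%$ suffices at $K=100$, and $1.5\,\%$ suffices at $K=1000$.

\section{Application to $(m,K)$-Weak Execution}

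From now on $\Sigma=\{0,1\}$. Replacing $\rho_1$ by $\max(\rho_0,\rho_1)$ preserves validity and the certified rate. Hence $\tilde\rho$ depends only on the miss ratio $\theta=\bar m/K$:
\begin{equation}\label{eq:ratio}
\tilde\rho(\theta)=\inf\big\{\rho_0^{1-\theta}\rho_1^{\theta}:\ \rho_0\le\rho_1\text{ valid}\big\}.
\end{equation}
Substituting $s=\rho_1/\rho_0$ gives $\tilde\rho(\theta)=\inf_{s\ge1}s^\theta\hat\rho(A_0,A_1/s)$, a joint spectral radius problem in which the window length does not appear.

\subsection{Existence of Stable Abstractions}

\begin{corollary}\label{cor:existence}
A linear loop has an abstraction satisfying \eqref{eq:criterion} if and only if there is an $\eps>0$ such that it is stable with margin $\eps$ under $(cm,cK)$-weak execution for every $c\in\N$.
\end{corollary}

\begin{proof}
If $|w_k|\le\eps|x_k|$, then \eqref{eq:abstraction} gives $v_{k+1}\le(\rho_{\sigma_k}+\alpha\eps)v_k$. For small $\eps$, the increased rates still satisfy \eqref{eq:criterion}, and they do so for all $c$. Conversely, apply Corollary~\ref{cor:complete} for a large $c$ and use \eqref{eq:ratio}.
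\end{proof}

\begin{remark}[Sharpness]
For $q=2$, the exponent in Theorem~\ref{thm:converse} cannot be lowered, and the order $\ln K/K$ in Corollary~\ref{cor:complete} cannot be improved.
\end{remark}

\begin{proof}
Let $A_0=\diag(1/2,0)$, $A_1=\diag(0,1)$, $K=3\bar m$, $\bar m\ge2$ and $0<\eps\le1/6$. Then $L=1$, the best rates are $\rho_0=1/2$ and $\rho_1=1$, and $\tilde\rho^{\,K}=2^{-m}$. A disturbed step multiplies $|x|$ by at most $(1+2\eps)\rho_\sigma$. Because $A_0A_1=A_1A_0=0$, a pair of consecutive steps in different modes multiplies it by at most $3\eps=6\eps\rho_0\rho_1$.

Separate the misses into clusters wherever two or more completed jobs occur in succession. A cluster has $r\le\bar m$ misses, since $\bar m+1$ of them would fit into one window. Its entry and exit supply $\min(r,2)\ge2r/\bar m$ disjoint pairs of different modes, and the pairs of different clusters are disjoint. If the first $k$ steps contain $j$ misses, then, up to a constant for the first and last cluster,
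\[
|x_k|\le\text{const}\cdot\Big(\frac{1+2\eps}{2}\Big)^k\Big(2(6\eps)^{2/\bar m}\Big)^j|x_0| .
\]
Since $0\le j\le\bar m\lceil k/K\rceil$,
\[
(\lambda_\eps/\tilde\rho)^K\le(1+2\eps)^K\max\{2^{-\bar m},36\eps^2\}.
\]
For $\eps=1/K$ the right side is $O(\eps^2)$, which proves the first claim. For $\eps=\ln K/(2K)$ it tends to zero, so that $\lambda_\eps<\tilde\rho$ for large $K$. Scaling the matrices and $\eps$ by a common factor then achieves $\lambda_\eps<1<\tilde\rho$.
\end{proof}

\begin{remark}[Role of Linearity]
Corollary~\ref{cor:existence} fails for Lipschitz loops. Let a scalar state be multiplied by $0.9$ in both modes when it is positive, and by $0.1$ or $2$ in modes $0$ or $1$ when it is negative. Disturbances of level $0.05$ preserve the sign, and the loop is stable with this margin under all contracts $(c,2c)$. Every linear abstraction, however, has $\rho_0\rho_1\ge1.8$.
\end{remark}

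\subsection{The Tolerable Number of Misses}

If $\hat\rho<1$, an abstraction with equal rates certifies every contract. Assume now that $\hat\rho>1$. The function \eqref{eq:ratio} is nondecreasing and upper semicontinuous on $[0,1]$, with $\tilde\rho(1)=\hat\rho$. Therefore
\[
\theta^*:=\min\{\theta\in[0,1]:\tilde\rho(\theta)\ge1\}
\]
exists, and \eqref{eq:criterion} can be satisfied exactly when $\bar m<\theta^*K$.

Without a disturbance, the loop itself has to join the pieces.

\begin{definition}[Connected Loop]
Let $0<\kappa\le1$. A loop is \emph{$(\kappa,j)$-connected} if there is a finite set of words, called \emph{connectors}, each with at most $j$ misses, such that for all unit vectors $x,y$ some connector $z$ satisfies $|y^\top A_zx|\ge\kappa$.
\end{definition}

Every irreducible loop is $(\kappa,n-1)$-connected for some $\kappa$. Indeed, the span of the vectors $A_zx$ grows with the permitted length of $z$ until it is invariant, so words of length at most $n-1$ span $\R^n$. Compactness of the unit sphere then gives $\kappa>0$.

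\begin{theorem}[Bounded Loss]\label{thm:misses}
Consider a linear loop with $\hat\rho>1$ and any $0\le\bar m\le K$.
\begin{enumerate}
\item[(a)] For $0<\eps\le L$, the loop is not stable with margin $\eps$ if
\[
\bar m\ge\theta^*K+\frac{2\ln(L/\eps)}{\ln\hat\rho}.
\]
\item[(b)] If the loop is $(\kappa,j)$-connected, then $\lambda_0>1$ whenever
\[
\bar m>\theta^*K+3j+6+\frac{3\ln(L^2/\kappa)}{\ln\hat\rho}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For valid rates $\rho_0\le\rho_1$, the function $\ln(\rho_0^{1-\theta}\rho_1^\theta)$ is affine in $\theta$. It is nonnegative at $\theta^*$ and at least $\ln\hat\rho$ at $1$. Consequently,
\begin{equation}\label{eq:slope}
\tilde\rho(\theta)\ge\hat\rho^{\,\theta-\theta^*}\qquad\text{for }\theta^*\le\theta\le1 .
\end{equation}
Theorem~\ref{thm:converse} now gives $\lambda_\eps^K\ge(\eps/L)^2\hat\rho^{\,\bar m-\theta^*K}\ge1$, which proves (a).

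\step{Pieces for (b).} Note that $L\ge\hat\rho>1$. Apply Lemma~\ref{lem:cut}(b) to the contract with window $K+6$ and at most $\bar m-3j$ misses. We obtain words $u_1,u_2,u_3$ of total length at least $K$, with at most $\bar m-3j$ misses in total. By \eqref{eq:slope} and the hypothesis,
\[
\kappa^3\prod_i\|A_{u_i}\|\ge\kappa^3L^{-6}\hat\rho^{\,\bar m-3j-\theta^*(K+6)}>1 .
\]

\step{Growth.} Let $y_i$ be a leading right singular vector of $A_{u_i}$, so that $|A_{u_i}x|\ge\|A_{u_i}\|\,|y_i^\top x|$ for all $x$. Run $u_1,u_2,u_3$ cyclically. Before each $u_i$, insert a connector $z$ with $|y_i^\top A_zx|\ge\kappa|x|$ for the current state $x$. Each cycle has bounded length and multiplies $|x|$ by at least a fixed factor greater than one.

\step{Admissibility.} A window of length $K$ meets at most three connectors, because otherwise it would properly contain a full cycle of the $u_i$. Its other letters form a block of length at most $K$ in the periodic repetition of $u_1u_2u_3$. The window thus contains at most $3j+(\bar m-3j)$ misses.
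\end{proof}

For a reducible loop, choose a basis in which $A_0$ and $A_1$ are block triangular with irreducible diagonal blocks.

\begin{corollary}[Shape of the Stability Region]\label{cor:region}
Suppose that $\hat\rho>1$ and that no diagonal block has joint spectral radius exactly one. Let $\theta^\circ$ be the smallest threshold $\theta^*$ among the blocks whose joint spectral radius exceeds one. There is a constant $C$ such that, for all $K$, the loop is stable if $\bar m<\theta^\circ K$ and unstable if $\bar m>\theta^\circ K+C$.
\end{corollary}

\begin{proof}
Stability of the loop implies stability of its diagonal blocks. The converse follows by variation of constants, since tails of admissible executions are admissible. Blocks with joint spectral radius below one are always stable. Apply \eqref{eq:criterion} and Theorem~\ref{thm:misses}(b) to the others.
\end{proof}

The constant in Theorem~\ref{thm:misses}(b) can be large for nearly reducible loops. The next result shows that such loops are rare in every neighborhood.

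\begin{theorem}[Randomly Perturbed Loops]\label{thm:random}
Let $0<\eps,\delta\le1$. Add independent numbers, uniform on $[-\eps,\eps]$ and constant in time, to all entries of an arbitrary pair of matrices. Let $\bar L$ be the maximum of $1$ and the norms of the resulting matrices. With probability at least $1-\delta$, the resulting loop is $(\kappa,1)$-connected with
\[
\kappa=\big(\eps\delta/(n^5\bar L^2)\big)^{n^3}.
\]
\end{theorem}

\begin{proof}
Use the $n^2$ connectors with products $A_0^iA_1A_0^j$, $0\le i,j<n$. Let $G$ be the square matrix whose columns are these products, written as vectors. Its determinant is a homogeneous integer polynomial of degree $n^3$ in the entries of $A_0$ and $A_1$. It is not the zero polynomial: for $A_0=\diag(1,\dots,n)$ and the all-ones matrix $A_1$, the matrix $G$ is a Kronecker product of invertible Vandermonde matrices.

Put $t:=\eps\delta/n^3$. A polynomial of degree $d$ in one variable, with leading coefficient $a$, has modulus at least $|a|t^d$ unless its argument is within distance $t$ of a root. For one perturbed entry, this exception has probability at most $dt/\eps$. Apply this to one variable after another, passing each time to the leading coefficient. The degrees sum to $n^3$, and the last coefficient is a nonzero integer. Hence $|\det G|\ge t^{n^3}$ with probability at least $1-\delta$.

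Since $\|G\|\le n^2\bar L^{2n}$, the least singular value of $G$ is then at least $t^{n^3}(n^2\bar L^{2n})^{1-n^2}$. The $n^2$ numbers $y^\top A_zx$ are the image under $G^\top$ of the unit vector representing $yx^\top$. One of them therefore has modulus at least $t^{n^3}(n^2\bar L^{2n})^{-n^2}\ge\kappa$.
\end{proof}

On this event, if the perturbed loop has $\hat\rho>1$, its best abstraction loses only
$O\big(1+n^3\ln(n\bar L/(\eps\delta))/\ln\hat\rho\big)$ misses, simultaneously for all $K$.

\begin{remark}[The Introductory Example]\label{rem:example}
In \eqref{eq:example}, $A_0$ has rank one and $A_0A_1^rA_0=\gamma_rA_0$, where $\gamma_0=1/2$, $\gamma_1=1/4$ and $\gamma_r=4001/2^{r+1}$ for $r\ge2$. The rates $\rho_0=1/2$ and $\rho_1=\sqrt{4001}/2$ satisfy $\gamma_r\le\rho_0\rho_1^r$, with equality for $r=0$ and $r=2$. Since the powers of $A_1$ are bounded, these rates are valid. They certify $\bar m<\theta K$ for $\theta=\ln4/\ln4001\approx0.167$.

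For $K\ge3$, take the least even number of misses that is at least $\theta K$, and arrange them in separate pairs within one period of length $K$. This execution attains the certified rate, which is at least one. So the loss is at most one miss. The same holds for $K\le2$, because $\bar m=0$ is certified and $\bar m=K$ is unstable.
\end{remark}

\section{Complexity of Exact Analysis}

Corollary~\ref{cor:region} leaves a strip of bounded width undecided. One might hope that stability within this strip follows a simple pattern in $K$, as in Remark~\ref{rem:example}. We show that the strip can encode arbitrary computations in exponential space.

Call a loop a \emph{graph loop} if all entries of $A_0$ and $A_1$ lie in $\{0,2\}$. Draw an edge from $i$ to $j$ with label $\sigma$ if $(A_\sigma)_{ji}=2$. If some infinite path has admissible labels, then $\lambda_0\ge2$. Otherwise, by K\"onig's lemma, all sufficiently long admissible products vanish, and $\lambda_0=0$. Numerical accuracy therefore plays no role for these loops.

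\subsection{The Window as a Memory}

A \emph{tile system} consists of a finite set $T$ and relations $H,V\subseteq T\times T$, with $V$ reflexive. An \emph{$N$-tiling} is a sequence $\tau_0,\tau_1,\dots$ in $T$ with $(\tau_t,\tau_{t+1})\in H$ and $(\tau_t,\tau_{t+N})\in V$ for all $t$.

\begin{lemma}\label{lem:window}
Given a tile system, put $\ell:=4|T|^2$. One can construct in polynomial time a graph loop with the following properties.
\begin{enumerate}
\item[(a)] For every $N$, the loop is unstable for $K=\ell N$ and $\bar m=K/2+1$ if and only if an $N$-tiling exists.
\item[(b)] Every path of length $k$ has between $k/2-2$ and $k/2+2$ misses.
\end{enumerate}
\end{lemma}

\begin{proof}
Encode a tile $\tau$ by a word of length $\ell$ that has one block of four letters for each pair $(a,b)\in T\times T$, in a fixed order:
\begin{center}
\begin{tabular}{lcc}
condition & block & misses among the first $1,2,3,4$ letters\\\hline
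$(a,b)\notin V$ and $\tau=a$ & $0011$ & $0,0,1,2$\\
$(a,b)\notin V$ and $\tau=b$ & $1100$ & $1,2,2,2$\\
otherwise & $0101$ & $0,1,1,2$
\end{tabular}
\end{center}
The cases are disjoint because $V$ is reflexive.

The graph has vertices $(\tau,i)$ for $1\le i\le\ell$. Edges lead from $(\tau,i)$ to $(\tau,i+1)$, and from $(\tau,\ell)$ to $(\tau',1)$ whenever $(\tau,\tau')\in H$. An edge leaving $(\tau,i)$ carries the $i$-th letter of the code of $\tau$. Apart from an incomplete first code, infinite paths thus spell the codes of tile sequences that respect $H$. In each prefix of a block, the number of misses differs from half the length by at most one, and for a whole block it does not differ. This proves (b).

Consider a window that starts after $i$ letters of block $(a,b)$ of $\tau_t$. It ends after $i$ letters of the same block of $\tau_{t+N}$. If these two prefixes have $p$ and $p'$ misses, the window has $K/2-p+p'$ misses. By the table, $p'-p\ge2$ happens exactly when $i=2$, the old block is $0011$ and the new block is $1100$. The latter two conditions mean that $(\tau_t,\tau_{t+N})=(a,b)\notin V$. The contract therefore enforces exactly the relation $V$.
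\end{proof}

\subsection{Computations in a Tiling}

Let $\mathcal M$ be a deterministic one-tape Turing machine that senses both ends of its finite tape, never leaves it, and idles after halting. Let $D(\mathcal M)$ be the set of all $d$ such that $\mathcal M$, started on $d$ blank cells, is in an accepting state after $2^d-1$ steps.

\begin{lemma}\label{lem:machine}
From $\mathcal M$ one can construct in polynomial time a tile system such that the following holds for all odd $N$.
\begin{enumerate}
\item[(a)] If $N\in D(\mathcal M)$, an $N$-tiling exists.
\item[(b)] If an $N$-tiling exists, then $N\equiv d\pmod{2^d}$ for some $d\in D(\mathcal M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{row} of width $d$ consists of a $d$-bit counter $c$ and a configuration $S$ of $\mathcal M$ on $d$ cells. Each cell holds a counter bit, a tape symbol and, at the head position, the machine state. The row $(c',S')$ \emph{follows} $(c,S)$ in two cases:
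\begin{itemize}
\item $c'=c+1$ and $S'$ is the successor of $S$;
\item $c=2^d-1$, $S$ is accepting, $c'=0$ and $S'$ is the initial configuration.
\end{itemize}

\step{Construction.} A tile holds an \emph{old} cell, a \emph{new} cell, a marker bit, a phase bit and a parity bit. Each marked tile starts a \emph{segment}. The relation $H$ enforces three conditions:
\begin{enumerate}
\item[(H1)] The parity always alternates. The phase alternates except when a marked tile is entered, where it is unrestricted.
\item[(H2)] In each completed segment, the old cells and the new cells form rows, and the new row follows the old row.
\item[(H3)] The old counter of a completed segment is zero if and only if the new counter of the preceding segment is zero.
\end{enumerate}
A binary increment and a machine step can be checked in one pass by a finite automaton of size polynomial in $\mathcal M$. For (H3), this automaton retains one bit when it restarts at a marker. We include its state in the tile and its transitions in $H$. Its initial state is not prescribed, so we disregard the first two segments.

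A pair $(\tau,\tau')$ lies in $V$ if $\tau=\tau'$, or if the two tiles have equal markers and equal phases and the old cell of $\tau'$ is the new cell of $\tau$. For odd $N$, the parity gives $\tau_t\ne\tau_{t+N}$, so only the second alternative can apply.

\step{Proof of (a).} Use segments of width $N$ that list consecutive rows of the accepting run, and repeat this run forever. Let the phase be the position within the segment modulo two.

\step{Every segment computes.} Take an $N$-tiling. Its markers and phases have period $N$. Without markers the phase would alternate with an odd period, which is impossible. So each period contains $r\ge1$ segments. Their widths $d_j$ are $r$-periodic and sum to $N$ over a period.

By $V$, the old row of segment $j+r$ is the new row of segment $j$. Thus the new rows of the segments $j,j+r,j+2r,\dots$ follow one another. Their counter overflows every $2^{d_j}$ rows, and between two overflows lies an accepting run from the initial configuration. Hence $d_j\in D(\mathcal M)$.

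\step{All segments have equal width.} Let $z_j=1$ if the new counter of segment $j$ is zero, and $z_j=0$ otherwise. Condition (H3) for segment $j+r$ gives $z_{j+r-1}=z_j$. It follows that $z_{j+kr}=z_{j+k}$ for all $k\ge0$. The left side equals one exactly when $k$ lies in one residue class modulo $2^{d_j}$. From index $j$ on, the ones in $(z_i)$ are therefore exactly $2^{d_j}$ apart. As this holds for every $j$, all widths equal one number $d$. The identity $z_{j+r-1}=z_j$ then forces $2^d$ to divide $r-1$. Thus $N=rd\equiv d\pmod{2^d}$.
\end{proof}

\subsection{Hardness of Stability}

\begin{theorem}[Complexity of $(m,K)$-Stability]\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(a)] There is a fixed graph loop, with $A_0$ nilpotent, for which deciding stability from $(m,K)$ in binary is EXPSPACE-complete. For every $K$, its largest tolerable number of misses exceeds the largest number certified by \eqref{eq:criterion} by at most two.
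\item[(b)] If a graph loop is part of the input and $K$ is given in unary, deciding stability is PSPACE-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
\leavevmode
\step{Upper bounds.} Instability means that there is a cycle in the graph whose nodes record a vertex of the loop and an allowed history of $K$ labels. A cycle can be guessed in space $O(K+\log n)$. Savitch's theorem gives both upper bounds. Both complexity classes are closed under complement, so it suffices to prove that instability is hard.

\step{Hardness for (b).} Given a language in PSPACE and an input $y$, let $\mathcal M$ write $y$ and decide membership, rejecting if the tape is too short. Choose an odd $N$, polynomial in the length of $y$, such that $N$ cells and $2^N-1$ steps suffice. If $y$ is accepted, then $N\in D(\mathcal M)$. Otherwise $D(\mathcal M)$ is empty. Lemmas~\ref{lem:window} and~\ref{lem:machine} complete the reduction.

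\step{Hardness for (a).} By padding, there is an EXPSPACE-complete binary language $\mathcal L$ that is decidable in space $O(2^s)$ on inputs of length $s$. For $y=y_1\dots y_s$, let $N(y)$ be the number with binary expansion
\[
11\;\,0y_1\;\,0y_2\;\dots\;0y_s\;\,01 .
\]
This number is odd and at least $4^s$. No such expansion is a proper suffix of another, since the pair $11$ occurs only in the leading position.

Let $\mathcal M$ count its $d$ cells and reject unless $d=N(y)$ for some $y$. It then decides whether $y\in\mathcal L$, rejecting if space runs out. Apart from the counting, this needs $O(\sqrt d)$ cells, and the total time is $2^{O(\sqrt d)}$. After deleting finitely many words from $\mathcal L$, we therefore have $D(\mathcal M)=\{N(y):y\in\mathcal L\}$.

If $N(y)\equiv d\pmod{2^d}$ with $d\in D(\mathcal M)$, the expansion of $d$ is a suffix of that of $N(y)$, and so $d=N(y)$. By the two lemmas, the fixed loop built from $\mathcal M$ is unstable for $K=\ell N(y)$ and $\bar m=K/2+1$ exactly when $y\in\mathcal L$.

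\step{Accuracy of the abstraction.} Lemma~\ref{lem:window}(b) shows that $A_0$ is nilpotent. It also shows that the rates $\rho_0=L/\beta$ and $\rho_1=L\beta$ are valid for every $\beta\ge1$, with $\alpha=\beta^4$. For large $\beta$ they certify any given $\bar m<K/2$. If $\bar m\ge\lfloor K/2\rfloor+2$, every infinite path is admissible. Such a path exists because $\mathcal L$ is nonempty, so the loop is then unstable.
\end{proof}

By the space hierarchy theorem, no exact test for this loop runs in time polynomial in $\log K$. A test polynomial in $K$ would imply $\mathrm{EXPTIME}=\mathrm{EXPSPACE}$. By (b), stable loops do not in general have efficiently checkable certificates of size polynomial in $n$ and $K$, unless $\mathrm{NP}=\mathrm{PSPACE}$.

\section{Conclusion}

For linear loops with long windows, the best one-dimensional abstraction loses little. Under $(m,K)$-weak execution, it certifies every loop with a relative robustness margin of about $2\ln K/K$. For irreducible loops with joint spectral radius above one, it loses a bounded number of misses per window even if no margin is required. Deciding the remaining cases can be EXPSPACE-complete for a single loop.

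The converse results concern the best abstraction, whose computation is a joint spectral radius problem. They do not bound the additional loss from restricting to quadratic Lyapunov functions. Irreducible blocks with joint spectral radius exactly one, and conditions for a converse in the nonlinear case, remain to be studied.

\begin{thebibliography}{GRUR19}
\small
\bibitem[Alo87]{Alo87} N. Alon. Splitting necklaces. \emph{Advances in Mathematics} 63 (1987), 247--253.

\bibitem[BFKN16]{BFKN16} T. Br\'azdil, V. Forejt, A. Ku\v{c}era, P. Novotn\'y. Stability in graphs and games. \emph{CONCUR}, 2016.

\bibitem[BS21]{BS21} E. Breuillard, C. Sert. The joint spectrum. \emph{Journal of the London Mathematical Society}, 2021. arXiv:1809.02404.

\bibitem[DT24]{DT24} M. Della Rossa, A. Tanwani. Converse Lyapunov results for stability of switched systems with average dwell-time. arXiv:2405.03560.

\bibitem[Fen09]{Fen09} D.-J. Feng. Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. \emph{Israel Journal of Mathematics} 170 (2009).

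\bibitem[GRUR19]{GRUR19} M. Gaukler, T. Rheinfels, P. Ulbrich, G. Roppenecker. Convergence rate abstractions for weakly-hard real-time control. arXiv:1912.09871.

\bibitem[HBH99]{HBH99} A. Hassibi, S. Boyd, J. How. Control of asynchronous dynamical systems with rate constraints on events. \emph{IEEE CDC}, 1999.

\bibitem[HLZ19]{HLZ19} C. Huang, W. Li, Q. Zhu. Formal verification of weakly-hard systems. \emph{HSCC}, 2019.

\bibitem[Hor16]{Hor16} E. P. van Horssen et al. Performance analysis and controller improvement for linear systems with $(m,k)$-firm data losses. \emph{European Control Conference}, 2016.

\bibitem[HR95]{HR95} M. Hamdaoui, P. Ramanathan. A dynamic priority assignment technique for streams with $(m,k)$-firm deadlines. \emph{IEEE Transactions on Computers} 44 (1995).

\bibitem[Jun09]{Jun09} R. Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

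\bibitem[JV15]{JV15} E. Jeandel, P. Vanier. Characterizations of periods of multi-dimensional shifts. \emph{Ergodic Theory and Dynamical Systems} 35 (2015).

\bibitem[Koz14]{Koz14} V. Kozyakin. Matrix products with constraints on the sliding block relative frequencies of different factors. arXiv:1403.5050.

\bibitem[MS13]{MS13} I. D. Morris, N. Sidorov. On a Devil's staircase associated to the joint spectral radii of a family of pairs of matrices. \emph{Journal of the European Mathematical Society}, 2013. arXiv:1107.3506.

\bibitem[PEDJ16]{PEDJ16} M. Philippe, R. Essick, G. Dullerud, R. Jungers. Stability of discrete-time switching systems with constrained switching sequences. \emph{Automatica}, 2016. arXiv:1503.06984.

\bibitem[RGU23]{RGU23} T. Rheinfels, M. Gaukler, P. Ulbrich. A new perspective on criticality: Efficient state abstraction and run-time monitoring of mixed-criticality real-time control systems. \emph{ECRTS}, 2023.

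\bibitem[Sha94]{Sha94} J. S. Shamma. Robust stability with time-varying structured uncertainty. \emph{IEEE Transactions on Automatic Control} 39 (1994).

\bibitem[TB97]{TB97} J. N. Tsitsiklis, V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \emph{Mathematics of Control, Signals and Systems} 10 (1997).

\bibitem[vEB97]{vEB97} P. van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997.

\bibitem[VPW21]{VPW21} N. Vreman, P. Pazzaglia, J. Wang, V. Magron, M. Maggio. Stability of linear systems under extended weakly-hard constraints. arXiv:2101.11312.
\end{thebibliography}

\end{document}
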